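# The Price of Monotonicity for Gradient Descent in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ linearly separable examples with margin $\gamma$, gradient descent (GD) for logistic regression with large stepsizes finds a separator in $O(1/\gamma^2)$ steps for every $n$, but its risk may oscillate. Zhang, Wu, Lin and Bartlett (2025) conjectured that this instability is necessary for optimality. We determine the cost of forbidding it.

For large $n$, the minimax step complexity of GD with nonincreasing risk, over all deterministic line searches working at finite precision, is
$$(\ln\ln n)^{\Theta(1/\gamma^2)} .$$
Thus monotonicity moves the Perceptron bound into the exponent. The upper bound is attained by taking the longest step, up to a cap, that does not increase the risk. Its dependence on $n$ is exponentially better than the known $O(\ln n/\gamma^2)$.

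We also show that monotone GD needs $\Omega(\ln\ln n)$ steps at constant margin even when its stepsizes are chosen in exact arithmetic with full knowledge of the data. The conjecture therefore holds for GD. It fails for general first-order methods: with momentum, $2/\gamma^2$ monotone steps suffice.

## 1 Introduction

Consider gradient descent
$$w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t),\qquad w_0=0,\quad \eta_t\ge0,\tag{GD}$$
on the risk
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad z_i:=y_ix_i .$$
Here $\ell$ is the logistic loss $\ln(1+e^{-x})$ or the exponential loss $e^{-x}$. We call $w$ a *separator* if $\langle z_i,w\rangle>0$ for all $i$. A run is *monotone* if $\mathcal L(w_{t+1})\le\mathcal L(w_t)$ at every step.

**Assumption 1.1 (Linear separability).** For all $i$, $\|z_i\|\le1$ and $\langle z_i,w^*\rangle\ge\gamma>0$, where $w^*$ is a unit vector.

Classical theory and standard line searches keep the risk monotone, whereas successful training runs often do not (Cohen et al., 2021). Separable logistic regression is a standard setting for studying this gap. Zhang et al. (2025) showed that GD with large adaptive stepsizes separates the data in $O(1/\gamma^2)$ steps, and that no first-order batch method does better when $n$ is unrestricted. They conjectured that optimality requires violating the descent lemma, that is, giving up monotonicity.

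The existing evidence concerns one-parameter families of stepsizes (Wu et al., 2024, Theorem 3; Zhang et al., 2025, Theorem 2.2). In those families, monotonicity of the first step bounds the parameter, and hence all later steps. This argument does not apply when each stepsize is chosen afresh. It leaves open whether instability is needed, or is only a side effect of simple schedules.

### 1.1 Our results

**A fast monotone method.** GD with the longest monotone step, capped at length $\ln(2n)$, finds a separator in $(\gamma^{-1}\ln\ln n)^{O(1/\gamma^2)}$ steps (Theorem 2.1). At fixed margin, the same rule with a suitable cap reaches risk $\varepsilon$ in $\mathrm{poly}(\ln\ln(1/\varepsilon))$ steps, uniformly in the sample size and dimension.

**A matching lower bound.** For the logistic loss, every deterministic monotone line search needs $(\gamma^2\ln\ln n)^{\Omega(1/\gamma^2)}$ steps (Theorem 3.2). This holds even if it sees the risk on the whole search ray, free of charge, to relative accuracy $e^{-\sqrt{\ln n}}$. When $\ln\ln n\ge1/\gamma^2$, monotone GD thus needs $2^{\Omega(1/\gamma^2)}$ steps, while unrestricted GD needs $O(1/\gamma^2)$.

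**Resolution of the conjecture.** For either loss, there is a dataset with constant margin on which every monotone sequence of stepsizes needs $\Omega(\ln\ln n)$ steps (Theorem 3.4). This result uses no oracle model. On the other hand, a monotone first-order batch method with momentum is minimax optimal (Proposition 4.1).

### 1.2 Related works

**Large stepsizes.** Wu et al. (2024) proved that a large constant stepsize accelerates separable logistic regression. Crawshaw and Liu (2026), Gong and Li (2026) and Wen et al. (2026) sharpened the analysis of the oscillatory phase. Tyurin (2024) related large steps to the Perceptron, and Musat and Boumal (2026) treated multiclass problems. Long steps also accelerate smooth convex optimization (Altschuler and Parrilo, 2025). These works analyze particular stepsizes, whereas our lower bounds cover all monotone ones.

**Monotone stepsizes.** Stepsizes that grow as the risk falls were studied by Nacson et al. (2019), Ji and Telgarsky (2021) and Axiotis and Sviridenko (2023). Kale et al. (2026) obtained fast convergence without instability from a predetermined increasing schedule. The step counts in these guarantees are at least a fixed power of $\ln(1/\varepsilon)$. On a quadratic, the longest monotone step is twice the Cauchy step, a choice examined by Raydan and Svaiter (2002).

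**Finding a separator.** The bound $1/\gamma^2$ is due to Novikoff (1962). If logarithmic factors in $n$ are allowed, the deterministic matrix-vector complexity is $\widetilde\Theta(\gamma^{-2/3})$ (Kornowski and Shamir, 2024; Karmarkar et al., 2026). Those results place no restriction on how the risk evolves.

## 2 Gradient Descent with the Longest Monotone Step

Define
$$G(w):=\frac1n\sum_i|\ell'(\langle z_i,w\rangle)|,\qquad d(w):=-\frac{\nabla\mathcal L(w)}{G(w)} .$$
The vector $d(w)$ is a convex combination of the $z_i$, so $\|d(w)\|\le1$ and $\langle d(w),w^*\rangle\ge\gamma$. If $G(w)<1/(2n)$, then $w$ is a separator.

### 2.1 Convergence

Fix a cap $R\ge1$ and write $d_t=d(w_t)$. The method is
$$w_{t+1}=w_t+s_td_t,\qquad s_t:=\max\{s\ge0:\ \|sd_t\|\le R,\ \ \mathcal L(w_t+sd_t)\le\mathcal L(w_t)\}.\tag{1}$$

**Theorem 2.1 (Longest monotone step).** *Under Assumption 1.1, for either loss, method (1) reaches an iterate with $G(w_t)<e^{-R}$ and $\mathcal L(w_t)\le(8R/\gamma)e^{-R}$ within*
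$$\min\left\{\frac{3R}{\gamma^2},\ \Big(\frac{26}{\gamma^2}\ln\frac{3R}{\gamma^2}\Big)^{2/\gamma^2}\right\}$$
*steps. For $R\ge\ln(2n)$, this iterate is a separator.*

Appendix A shows that risks and gradients of relative accuracy $c\gamma^5/R^2$ suffice, for a constant $c>0$. Only the numerical constants in the theorem change.

### 2.2 Comparison with prior results

The table lists the number of steps needed to find a separator. For simplicity it assumes small $\gamma$ and $\ln\ln n\ge\gamma^{-3}$.

| Method | Monotone | Steps |
|---|---|---|
| GD, large adaptive stepsizes (Zhang et al., 2025) | no | $O(1/\gamma^2)$ |
| GD, small adaptive stepsizes (Ji and Telgarsky, 2021) | yes | $O(\ln n/\gamma^2)$ |
| **GD, longest monotone step (Theorem 2.1)** | yes | $(\ln\ln n)^{O(1/\gamma^2)}$ |
| **GD, any line search (Theorem 3.2)** | yes | $(\ln\ln n)^{\Omega(1/\gamma^2)}$ |
| **GD, any stepsizes (Theorem 3.4)** | yes | $\Omega(\ln\ln n)$ |
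| Momentum (Proposition 4.1) | yes | $\le2/\gamma^2$ |

### 2.3 Proof of Theorem 2.1

An uncapped step follows a chord of a sublevel set. The following lemma bounds the number of consecutive chords.

**Lemma 2.2.** *Let $d_1,\dots,d_k$ lie in the unit ball, with convex hull at distance at least $\gamma$ from the origin. Let $s_t\ge1$ and $\sum_ts_t\le S$, where $S\ge e$. Put $\epsilon=\gamma^2/12$, and suppose that*
$$\Big\langle d_t,\sum_{r=a}^{t-1}s_rd_r\Big\rangle\le\epsilon\sum_{r=a}^{t-1}s_r\qquad\text{for all }a<t .$$
*Then $k\le P^{2/\gamma^2-2}$, where $P=26\gamma^{-2}\ln S$.*

*Proof.* For an interval $J$ of indices, let
$$\rho(J)=\operatorname{dist}\big(0,\operatorname{conv}\{d_t:t\in J\}\big)^{-2}\in[1,\gamma^{-2}].$$
We prove $|J|\le P^{2\rho(J)-2}$ by induction on $|J|$. The case $|J|=1$ is clear.

Let $a=\min J$ and $S_t=\sum_{r=a}^{t-1}s_r$. Then $1\le S_t\le S$ for $t\in J\setminus\{a\}$. Split $J\setminus\{a\}$ into at most $1+\log_{1+\epsilon}S\le P-1$ intervals, on each of which $S_t$ varies by a factor of at most $1+\epsilon$.

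Let $J'$ be one of these intervals, let $c=\min J'$, and put $\bar d=S_c^{-1}\sum_{r=a}^{c-1}s_rd_r$. For $t\in J'$,
$$\langle d_t,\bar d\rangle\le\frac{\epsilon S_t+(S_t-S_c)}{S_c}\le3\epsilon .$$
Let $p$ be the minimum-norm point of $\operatorname{conv}\{d_t:t\in J'\}$, and let $\rho'=\rho(J')=\|p\|^{-2}$. Then
$$\frac1{\rho(J)}\le\Big\|\frac{\rho'p+\bar d}{\rho'+1}\Big\|^2\le\frac{\rho'+6\epsilon\rho'+1}{(\rho'+1)^2}\le\frac{\rho'+3/2}{(\rho'+1)^2}\le\frac1{\rho'+1/2}.$$
So $\rho(J')\le\rho(J)-1/2$. By induction, $|J|\le1+(P-1)P^{2\rho(J)-3}\le P^{2\rho(J)-2}$. ∎

*Proof of Theorem 2.1.* We use three elementary bounds:
$$\langle d(w),w\rangle\le\ln(1/G(w)),\tag{2}$$
$$\mathcal L(w+sd(w))\le\mathcal L(w)-\gamma^2G(w)/4\quad\text{for }s\in[1/2,1],\tag{3}$$
$$\mathcal L(w)\le2(1+V)G(w)\quad\text{if }V\ge0\text{ and }\min_i\langle z_i,w\rangle\ge-V.\tag{4}$$
Bound (2) follows from Jensen's inequality and $|\ell'(x)|e^x\le1$. For (3), the inequality $\ell''(x+u)\le e^{|u|}|\ell'(x)|$ bounds the change in risk by $G\|d\|^2(e^s-1-2s)$. Bound (4) holds term by term.

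By (3), $s_t\ge1$. While $G(w_t)\ge e^{-R}$, bound (2) and the cap give $\|w_{t+1}\|^2\le\|w_t\|^2+3Rs_t$. As in Novikoff's argument, $\|w_t\|\ge\gamma\sum_{r<t}s_r$. Up to and including the first $t$ with $G(w_t)<e^{-R}$, we therefore have
$$\sum_{r<t}s_r\le3R/\gamma^2,\qquad\|w_t\|\le3R/\gamma .\tag{5}$$
This gives the first step bound and, by (4), the risk bound.

A capped step has $s_t\ge R$, so there are at most $3/\gamma^2$ capped steps. An uncapped step leaves the risk unchanged. If $a<t$ belong to one run of uncapped steps, convexity gives
$$G(w_t)\langle d_t,w_t-w_a\rangle\le\mathcal L(w_a)-\mathcal L(w_t)=0 .\tag{6}$$
Lemma 2.2, with $S=3R/\gamma^2$, applies to each of the at most $3/\gamma^2+1$ runs. The total number of steps is at most $(6/\gamma^2+1)P^{2/\gamma^2-2}\le P^{2/\gamma^2}$. ∎

If the monotonicity test is deleted from (1), every step is capped, and (5) gives $3/\gamma^2$ steps. So the two methods we compare differ only in that test.

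## 3 Minimax Lower Bounds for Monotone Gradient Descent

### 3.1 A tight lower bound for line searches

**Definition 3.1 (Line-search methods).** At step $t$, a *$\delta$-accurate oracle* returns $g_t$ with $\|g_t-\nabla\mathcal L(w_t)\|\le\delta\|\nabla\mathcal L(w_t)\|$. At every point $w$ of the ray $\{w_t-\eta g_t:\eta\ge0\}$, it also reveals

- the risk, with error at most $\delta\mathcal L(w)$;
- the slope in the unit direction of the ray, with error at most $\delta\|\nabla\mathcal L(w)\|$.

A *line-search method* starts at $w_0=0$. It chooses $w_{t+1}$ on the ray as an arbitrary deterministic function of $n$, $\gamma$ and everything revealed so far.

The definition includes Armijo and Wolfe searches, line minimization, and any schedule or adaptive rule safeguarded by backtracking.

**Theorem 3.2 (Lower bound for line searches).** *There is a constant $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\ln\ln n\ge1/\gamma^2$ and $\delta=e^{-\sqrt{\ln n}}$. For every line-search method, there are $n$ examples satisfying Assumption 1.1 and a $\delta$-accurate oracle for their logistic risk such that, if $w_0,\dots,w_t$ is monotone and its convex hull contains a separator, then*
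$$t>\big(5\gamma^2\ln\ln n\big)^{\lfloor1/(576\gamma^2)\rfloor}.$$

Together with Appendix A, this gives the following.

**Corollary 3.3 (Minimax step complexity).** *Let $\gamma\le\gamma_0$, $\ln\ln n\ge\gamma^{-3}$ and $\delta=e^{-\sqrt{\ln n}}$. For the logistic loss, the minimax number of steps for a line-search method to find a separator is $(\ln\ln n)^{\Theta(1/\gamma^2)}$ if it must be monotone, and $O(1/\gamma^2)$ otherwise.*

At $\gamma=(\ln\ln n)^{-1/2}$, Theorem 3.2 gives $(\ln n)^{\Omega(1)}$ monotone steps, against $O(\ln\ln n)$ unrestricted ones.

**Idea of the proof.** The dataset has *floors*, which are rare misclassified examples, and *walls*, which are more frequent examples that end each search ray.

A method that stops short of a wall lands on a floor and lowers its risk. The adversary can then add a wall that was too rare to be noticed before, but now blocks the method.

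A method that goes all the way to a wall may keep its risk high. The next wall must then be tilted to stay clear of all earlier rays. Each tilt has norm $\Theta(\gamma^2)$, and a wall can carry $\Theta(1/\gamma^2)$ orthogonal tilts. Discarding a tilt forces a longer step.

We schedule the tilts with a binomial counter, in the spirit of Bentley and Saxe (1980). With $m\asymp\ln\ln n$ length scales and $h\asymp1/\gamma^2$ tilts, the counter lasts at least $\binom{m+1}{h}$ steps. Appendix B gives the proof.

### 3.2 A lower bound for arbitrary stepsizes

The next theorem fixes the dataset in advance. The stepsizes may depend on it in any way, and may be random.

**Theorem 3.4 (Lower bound for all monotone stepsizes).** *For either loss and all sufficiently large $n$, there are $n$ examples satisfying Assumption 1.1 with $\gamma=1/100$ such that the following holds. If $w_0,\dots,w_t$ is a monotone run of (GD) whose convex hull contains a separator, then $t>\frac13\ln\ln n$.*

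In the hard dataset, the risk has a sharp valley in high dimension. A chain argument in the style of Nesterov (2018) keeps GD away from the bottom of the valley. Away from the bottom, monotonicity lets the distance travelled along the valley grow only geometrically. Appendix C gives the proof.

## 4 Extension to Momentum

The first-order batch methods of Zhang et al. (2025) may move anywhere in the span of past gradients. In this larger class, monotonicity costs at most a constant factor. The construction adapts the classical device of searching along a sum of gradients (Nemirovski and Yudin, 1983; Drori and Taylor, 2020).

**Proposition 4.1.** *Under Assumption 1.1, for either loss, a monotone first-order batch method finds a separator within $2/\gamma^2$ steps.*

*Proof.* Let $p_t=\sum_{r\le t}d(w_r)$. If $p_t$ is a separator, a sufficiently long step along it lowers the risk and separates the data.

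Otherwise, $G(w_t+sp_t)$ stays bounded away from zero as $s\to\infty$, while the terms with $\langle z_i,p_t\rangle>0$ vanish. So there is a smallest $s\ge0$ with $\langle d(w_t+sp_t),p_t\rangle\le1/2$. The risk decreases up to this $s$, and we set $w_{t+1}=w_t+sp_t$.

Each such step gives $\|p_{t+1}\|^2\le\|p_t\|^2+2$. Hence $\gamma^2(t+1)^2\le\|p_t\|^2\le2(t+1)$, and $t+1\le2/\gamma^2$. ∎

## 5 Conclusion

GD needs instability to separate data in a number of steps independent of the sample size. For line searches on the logistic risk, forbidding instability changes the complexity from $O(1/\gamma^2)$ to $(\ln\ln n)^{\Theta(1/\gamma^2)}$.

These are worst-case statements, and the hard datasets use very large multiplicities. The exponent $1/\gamma^2$ is proved necessary only for the logistic loss and the methods of Definition 3.1. For the exponential loss, and for randomized or fully informed stepsizes, we locate the complexity between $\ln\ln n$ and $(\ln\ln n)^{O(1/\gamma^2)}$. The exponent in those cases remains open.

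## A Theorem 2.1 at Finite Precision

Let $\delta\le c\gamma^5/R^2$ for a small constant $c$. Put $\tilde d_t=-g_t/G(w_t)$, so that $\|\tilde d_t-d_t\|\le\delta$, and write $w_{t+1}=w_t+s_t\tilde d_t$.

A trial point *passes* if its reported risk is at most $1-2\delta$ times the reported risk at $w_t$. Moving to a passing point does not increase the true risk. The method takes the step of length $R$ if it passes. Otherwise it halves the length until a point passes. It then bisects until a passing and a failing point are within distance $\delta$, and takes the passing one.

While $G(w_t)\ge e^{-R}$, induction gives $\|w_{t+1}\|^2\le\|w_t\|^2+4Rs_t$. Hence $\sum_rs_r=O(R/\gamma^2)$ and $\|w_t\|=O(R/\gamma)$. By (4), $\mathcal L(w_t)/G(w_t)=O(R/\gamma)$.

Since $|\ell'|\le\ell$, the function $\ln\mathcal L$ is $1$-Lipschitz. With (3), this shows that every $s\in[1/2,1]$ passes, so $s_t\ge1/2$ and there are $O(R/\gamma^2)$ steps. It also shows that an uncapped step lowers the risk by a fraction $O(\delta)$. Within a run of uncapped steps, the inequality in (6) therefore gives
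$$\langle\tilde d_t,w_t-w_a\rangle\le O(\delta R^2/\gamma^3)=O(c\gamma^2).$$
For small $c$, Lemma 2.2 applies to the vectors $\tilde d_t/2$ and the steps $2s_t$, with $\gamma/3$ in place of $\gamma$. There are $O(1/\gamma^2)$ capped steps, and the proof ends as before.

## B Proof of Theorem 3.2

Throughout, $\gamma_0$ is a sufficiently small absolute constant.

### B.1 Parameters

Let
$$\alpha=2\gamma,\qquad\theta=\alpha^2/3,\qquad h=\lfloor1/(144\alpha^2)\rfloor,\qquad m=\lfloor(\ln\ln n)/100\rfloor .$$
Consider the tree of binary strings of length at most $m$ with fewer than $h$ ones. The *height* of a node is $m$ minus its length. The number of nodes is $T=\sum_{j=1}^h\binom{m+1}{j}$, so
$$(5\gamma^2\ln\ln n)^h\le T\le2^{m+1}.$$
List the nodes in post-order. The successor of a node is either its parent or a leaf of height $0$. The first node of each height is the all-zero string. A node of height $a$ has *scale* $100T\cdot32^a$.

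Set
$$N=\lceil2^{7m}/\alpha^3\rceil,\quad\beta=\alpha/N^2,\quad\omega=\lceil N/\delta\rceil^{-6},\quad Q=T+1,\quad M=\omega^{-Q(N+2)},\quad\Lambda=N^7\ln(1/\delta).$$
Since $N^8\le(\ln n)^{0.39}(\ln\ln n)^{12}\le\sqrt{\ln n}$, these parameters satisfy
$$100T^2\,32^m\le N/20,\qquad1/N\le\theta/2,\qquad\beta\Lambda\theta\ge4\ln M,\qquad\ln n\ge N\Lambda .\tag{7}$$

### B.2 The examples and the oracle

Take orthonormal vectors $e_b,e_c,e_0,\dots,e_T$. Write $b=\langle e_b,w\rangle$ and $c=\langle e_c,w\rangle$. There are two *initial examples*,
$$z^0=(e_b+e_c)/2,\qquad z^1=e_c/4 .$$
All others are *main examples*, of the form
$$z=\hat z-\beta\kappa_ze_b,\qquad\hat z=\alpha e_0+\tfrac12e_{k(z)}-12\alpha^2\sum_{j\in I_z}e_j .\tag{8}$$
The *tilt set* $I_z$ will have at most $h$ elements, all smaller than the *group* $k(z)$. The *offset* will satisfy $|\kappa_z|\le N$. Assumption 1.1 then holds with $w^*=(e_0+e_c)/\sqrt2$.

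The adversary chooses groups late. An example without a group is *free*, and the term $e_{k(z)}/2$ is then omitted. Group $k$ is assigned before any ray has a component along $e_k$, so the assignment changes no margin on an earlier ray.

The main examples are of two kinds.

- *Floor* $i$, for $1\le i\le N$, exists from the start. It has $I_z=\emptyset$, $\kappa_z=i$ and *rank* $Qi$.
- *Wall* $W_k$ is created in round $k\le T$. Its rank is $Qi_k+k$, for an integer $i_k\in[-2,N)$ defined below.

An example of rank $r$ has multiplicity $\omega^{r-QN}$. We call examples of larger multiplicity *heavier*. The ranks are distinct, so any two main multiplicities differ by a factor of at least $1/\omega$. Their total is at most $M$.

The example $z^1$ has multiplicity $n_1=\lceil n^{3/4}\rceil$. At the end, copies of $z^0$ fill the dataset to size $n$.

The oracle works with the examples created so far, and counts $z^0$ as occurring $n$ times. On each ray it reports their risk and slope. At an iterate, an example is *visible* if its copies contribute at least a fraction $\sqrt\omega$ of $G$. The oracle returns the part of the gradient that comes from visible examples. Note that
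$$\text{a main example is invisible whenever a heavier main example has margin}\le0.\tag{9}$$

**The initial phase.** At a point with $b=c\le\Lambda$, all examples other than $z^0$ together contribute at most a fraction $\omega$ of both $\mathcal L$ and $G$, by (7). Hence the method moves along $z^0$ until $b>\Lambda$. It then moves in the cone of $z^0$ and $z^1$ until a floor is visible. Round 1 begins at that iterate. Let $b_*$ be the value of $b$ there, and put $D=\beta b_*\ge\beta\Lambda$.

Visibility of a floor implies $n_1e^{-c/4}\le2M/\sqrt\omega$. Afterwards $c$ never decreases. As long as $b\ge0$, the contribution of $z^0$ relative to $z^1$ is therefore at most $2(n/n_1)e^{-c/4}<\sqrt\omega$, and $z^0$ stays invisible. The example $z^1$ is orthogonal to all main examples and does not affect their margins.

**Coordinates.** After the initial phase, write the part of $w$ contributed by main examples as $(D/\alpha^2)\sum_zy_zz$, with $y_z\ge0$. Define
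$$x_k=\sum_{k(z)=k}y_z,\qquad\tau=\sum_kx_k,\qquad v_j=x_j-24\alpha^2\sum_{z:\,j\in I_z}y_z,\qquad\mu(z)=\frac{\langle\hat z,w\rangle}D-\kappa_z .$$
Since $|b-b_*|\le b_*\tau/N^3$, the quantity $\mu(z)$ is close to the normalized margin:
$$\big|\langle z,w\rangle/D-\mu(z)\big|\le\tau/N^2 .\tag{10}$$
The error is at most $\theta/2$ when $\tau\le N$. For a free example,
$$\mu(z)=\tau-\kappa_z-6\sum_{j\in I_z}v_j .\tag{11}$$
Increasing $y_{z'}$ changes $\mu(z)$ at the rate $\langle\hat z,\hat z'\rangle/\alpha^2$. By (8) and the choice of $h$, this rate lies in
$$\begin{cases}\big[\tfrac1{4\alpha^2},\ \tfrac1{4\alpha^2}+2\big]&\text{if }k(z)=k(z'),\\ [-5,-4]&\text{if }k(z')\in I_z\text{ or }k(z)\in I_{z'},\\ [1,2]&\text{otherwise.}\end{cases}\tag{12}$$
Call $z$ *touched* if $\mu(z)\le\theta$. Call it *deeply violated* if $\langle z,w\rangle\le-\frac D2\max\{1,\tau/N\}$.

### B.3 The adversary

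At each iterate, the adversary first decides whether to begin a new round. If a free wall is touched, it begins a *wall round*. Otherwise, if a free floor is visible, it begins a *floor round*. Otherwise the current round continues. Round 1 is a floor round.

Let $\tau_k$ be the value of $\tau$ when round $k$ begins. The adversary assigns group $k$ to all touched free walls, and to the two free floors of smallest index at least $\tau_k-1/2$. It then creates the free wall $W_k$ and attaches it to a tree node.

- **Floor round.** The node is the all-zero string with the same height as the node of $W_{k-1}$, or with height $0$ if $k=1$. Set $I_{W_k}=\{k\}$ and $i_k=\lfloor\tau_k\rfloor-2$.
- **Wall round.** Choose one wall $W$ that was just assigned, and call it the *source* of $W_k$. The node of $W_k$ is the successor of the node of $W$. Form $I_{W_k}$ from $I_W$ by adding $k$ and deleting each $j$ such that the node of $W_j$ is a child of the new node. Set $i_k=i_{k-1}$.

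Let $\sigma_k$ be the scale of the new node. Choose the offset so that $\mu(W_k)=\sigma_k$ at the current iterate.

By induction, the elements of $I_{W_k}$ correspond to the node of $W_k$ and to the left siblings of that node and its ancestors. Thus $|I_{W_k}|\le h$. The node of $W_k$ is among the first $k$ in post-order, so $T$ rounds are available. The sequence $i_k$ is nondecreasing, so later walls are lighter.

A round is *short* if it increases $\tau$ by at most $3T$. The *active* groups in round $k$ are $k$ and, if round $k-1$ was short, also $k-1$. The wall $W_j$ is *active* if group $j$ is.

An iterate is a *breach* if a wall that was active during the step leading to it has margin below $-D\theta/2$. The adversary stops and fixes the dataset at the first breach, or at $w_T$. Later answers are exact.

A point on a ray is *near* if all walls active on that ray have $\mu\ge-1$ there. Otherwise it is *far*.

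### B.4 Invariants

**Lemma B.1.** *Until the adversary stops, the following hold in every round.*

*(a) Each visible main example belongs to an active group.*

*(b) At near points, $0\le v_j\le x_j\le\sigma_j$ for all $j$.*

*(c) At far points, an active wall is deeply violated.*

By (7) and (11), part (b) gives $\tau\le N/20$, $b\ge0$ and $|\kappa_z|\le N$. By (c), an iterate that is not a breach is near.

*Proof.* We use induction on the step. Steps 1 to 3 derive (b) and (c) on the current ray from (a) at the iterates so far. Steps 4 and 5 derive (a) at the next iterate. Step 4 also gives the base case.

*Step 1: a wall round never follows a short round.* Let $W_j$ be free. Its tilt set contains elements other than $j$ only if round $j$ is a wall round. By induction, those groups are then inactive from round $j$ on. So (12) gives
$$\mu(W_j)\ge\sigma_j-5x_j ,$$
and $\mu(W_j)$ does not decrease in rounds where $j$ is inactive. Hence only an active wall can trigger a wall round, and then
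$$x_j\ge\sigma_j/6>16T .\tag{13}$$
An active group has $x_j\le3T$ at the start of a round, so the round that ended was not short.

It follows that active walls are free. If two walls are active, the round is a floor round and they have the same scale. All rates in (12) between examples of active groups are positive.

*Step 2: every ray is blocked.* At the start of round $k$, each active wall has $\mu\le\sigma_k+6T$. At a point of the current ray, let $\Delta\ge\Delta'$ be the increments of $x_j$ for the active groups since the round began. Take $\Delta'=0$ if only one group is active. By (12), the wall of the group with increment $\Delta$ satisfies
$$\mu\le\sigma_k+6T-4\Delta+2\Delta'\le\sigma_k+6T-2\Delta .$$
At a near point, this gives $x_j\le3T+\Delta\le\sigma_j$ for the active groups.

Also $2\Delta\ge\tau-\tau_k$, so the right side is at most $N/2-\tau$. At a far point, some active wall thus has
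$$\mu\le\min\{-1,\,N/2-\tau\}\le-\max\{1,\tau/N\}.$$
With (10), this proves (c).

*Step 3: tilts have a bounded effect.* Fix $j$. The walls with $j$ in their tilt set form a chain that starts at $W_j$, in which each wall is the source of the next. Their nodes are distinct. Each is either the node of $W_j$ or lies in the subtree of its right sibling.

If a wall of scale $\sigma$ receives group $k$, then $\sigma_k\le32\sigma$. Its coefficient at near points is therefore at most $32\sigma$. Summing over the chain,
$$\sum_{z:\,j\in I_z}y_z\le32\sigma_j\Big(1+\sum_{i\ge0}(2/32)^i\Big)\le96\sigma_j .\tag{14}$$
If this sum is positive, then $W_j$ has been touched, and (13) holds. For small $\alpha$, this gives $v_j\ge0$ and completes (b).

*Step 4: visible examples have groups.* At most $2T$ floors ever receive a group. Those assigned in round $k$ have index at most $\tau_k+2T$, so they start with $\mu\ge-2T$.

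In particular, floor $N$ stays free and is misclassified at every near point, which gives $nG\ge1/2$. By (7) and (10), an untouched example contributes at most $Me^{-D\theta/2}\le\omega$ to $nG$. So visible main examples are touched.

The second floor assigned in round $k$ starts with $\mu\le-1/2$. By (9), all lighter floors are invisible at that iterate. Free floors of index below $\tau_k-1/2$ are untouched. Hence every visible free example triggers a round and receives a group in it.

*Step 5: inactive groups are untouched.* A touched free floor is lighter than every floor that already has a group. When a floor round begins, (9) and (10) therefore give $\mu\ge-\theta$ for all previously assigned floors.

If round $k$ ends in this way, its second floor has risen from $\mu\le-1/2$ to $\mu\ge-\theta$. By (12), $\tau$ has grown by at least $\alpha^2=3\theta$. By Step 1, the same bound holds for a round that ends at a wall.

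Walls have $\mu\ge-\theta$ when they receive a group, since no breach has occurred. Now consider group $j$.

- If round $j$ is not short, its examples start at $\mu\ge-2T$ and gain more than $3T$.
- If round $j$ is short, its examples have $\mu\ge-\theta$ when it ends. They gain at least $3\theta$ in round $j+1$.

In both cases, they are untouched when the group becomes inactive.

The groups in their own tilt sets are already inactive. So their values of $\mu$ can later decrease only through walls with $j$ in the tilt set. In that event, (12), (13) and (14) give
$$\mu\ge-2T+\frac{\sigma_j}{24\alpha^2}-480\sigma_j>\theta .$$
This proves (a). ∎

### B.5 Accuracy of the oracle

**Lemma B.2.** *All answers are $\delta$-accurate for the final dataset.*

*Proof.* Let $w$ lie on a ray revealed before $W_k$ was created. We claim that $W_k$ contributes at most a fraction $16N\omega$ of both $\mathcal L(w)$ and $G(w)$.

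Points of the initial phase with $b\le\Lambda$ were covered in Section B.2. Points of that phase with $b>\Lambda$ can be treated as near points with $\tau=0$ and $D=\beta b$. At the remaining points, each of the following conditions implies the claim.

1. *A heavier main example is deeply violated.* By (10) and (12), every main margin is at least $-7ND\max\{1,\tau/N\}$. So the loss of $W_k$ is at most $16N$ times that of the heavier example, and its value of $|\ell'|$ is at most twice as large.
2. *A heavier main example has a smaller margin than $W_k$.* Both $\ell$ and $|\ell'|$ are decreasing.
3. *The point is near and $\mu(W_k)>\theta$.* Compare with floor $N$, as in Step 4.

At a far point, condition 1 holds by Lemma B.1(c), because earlier walls are heavier. So let $w$ be near.

Suppose round $k$ is a floor round. Then $\mu(W_k)=\sigma_k+\tau-\tau_k$ at $w$. If condition 3 fails, then $\tau\le\tau_k-99T$. Some floor with index in $[\tau+1,\tau+2T+2]$ stays free forever. It is deeply violated at $w$. Its index is at most $i_k$, so it is heavier than $W_k$, and condition 1 holds.

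Suppose round $k$ is a wall round with source $W$. Let $J=I_W\setminus I_{W_k}$. On earlier rays, (11) gives
$$\mu(W_k)-\mu(W)=\kappa_W-\kappa_{W_k}+6\sum_{j\in J}v_j .$$
The set $J$ has at most two elements, each of scale $\sigma_k/32$. Evaluating at the start of round $k$ gives
$$\kappa_W-\kappa_{W_k}\ge\sigma_k-\theta-\tfrac38\sigma_k\ge1 .$$
Since $v_j\ge0$ at $w$, we get $\mu(W_k)\ge\mu(W)+1$ there. By (10), condition 2 holds. This proves the claim.

The oracle has three sources of error, measured relative to $\mathcal L$ or $G$. Walls not yet created contribute at most $16NT\omega$. Invisible examples contribute at most $2(N+T+2)\sqrt\omega$. Overcounting $z^0$ contributes at most $\omega$. The sum is below $\gamma\delta$, and $\|\nabla\mathcal L\|\ge\gamma G$. ∎

### B.6 Completing the proof

We first show that a run with a breach is not monotone. Let $W_j$ be the breached wall, and let $n_W$ be its multiplicity. Let $k\le j$ be the last floor round up to round $j$, so that $i_j=\lfloor\tau_k\rfloor-2$.

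At the first iterate $w$ of round $k$, a free floor was visible. It was touched, so its index was at least $\tau_k-\theta>i_j+1$. It is thus lighter than $W_j$, and its visibility gives $nG(w)\le2\sqrt\omega\,n_W$. By (4) with $V=7ND$,
$$n\mathcal L(w)\le32ND\sqrt\omega\,n_W<n_WD\theta/2 .$$
At the breach, the copies of $W_j$ alone contribute more than $n_WD\theta/2$ to $n\mathcal L$. So the risk has increased.

A monotone run $w_0,\dots,w_t$ with $t\le T$ therefore has no breach. Floor $N$ has nonpositive margin at each of its iterates, and hence on their convex hull. ∎

## C Proof of Theorem 3.4

Notation in this appendix is independent of Appendix B. Let $T=\lfloor\frac13\ln\ln n\rfloor$, $q=T+1$ and $\alpha=1/30$. We consider a monotone run of at most $T$ steps.

### C.1 The valley

Let $B$ be the $q\times q$ tridiagonal matrix with $3/10$ on the diagonal and $-1/10$ next to it. Its eigenvalues lie in $[1/10,1/2]$.

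Let $\mathcal N$ be the set of points of $(2\sqrt q)^{-1}\mathbb Z^q$ in the unit ball. It is invariant under coordinate sign changes, and $\ln|\mathcal N|=O(T^2)$. Rounding $-y/\|y\|$ toward zero shows that
$$\min_{\xi\in\mathcal N}\langle\xi,y\rangle\le-\|y\|/2 .\tag{15}$$

Both datasets lie in $\mathbb R^q\oplus\operatorname{span}\{e_b,e_u,e_r\}$. They have margin at least $1/100$ along $(e_b+e_u+3e_r)/\sqrt{11}$, and contain *valley examples* $z^\xi$ for $\xi\in\mathcal N$.

Let $s_\xi\ge0$ be the coefficient of $z^\xi$ accumulated by GD. Put $S=\sum_\xi s_\xi$ and $\zeta=\sum_\xi s_\xi\xi$. In both datasets, the weight of $z^\xi$ in $d(w)$ depends on $\xi$ only through $\xi_1$ and $\langle\xi,y\rangle$, where
$$y=B\zeta+\lambda e_1$$
for a scalar $\lambda$ specified below.

**GD stays away from $y=0$.** By sign symmetry, the weighted mean $\bar\xi$ of the $\xi$ vanishes in every coordinate $j>1$ with $y_j=0$. By induction, $\zeta_t$ is supported on the first $t$ coordinates.

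Define $a_0=0$, $a_1=1$ and $a_{j+1}=3a_j-a_{j-1}$, and let $a=(a_1,\dots,a_q)$. Then $(Ba)_j=0$ for $j<q$, and $\|a\|\le3^q$. Thus $\langle a,y\rangle=\lambda$ at all times $t\le T$, and
$$\|y\|\ge3^{-q}|\lambda| .\tag{16}$$

**Growth is at most geometric.** Call time $t$ *steep* if $y\ne0$ and the $\xi$ with $\langle\xi,y\rangle>-\|y\|/3$ carry at most $1/16$ of the valley weight. Then $\|\bar\xi\|\ge1/4$, so
$$\|B\zeta_{t+1}-B\zeta_t\|\ge(S_{t+1}-S_t)/40 .$$
Suppose also that, for a nondecreasing sequence $E_t$,
$$\|B\zeta\|\le5\alpha^2S+7E\tag{17}$$
at times $t$ and $t+1$. Then $S_{t+1}-S_t\le\frac49S_{t+1}+560E_{t+1}$, so
$$S_{t+1}\le2S_t+1120E_{t+1}.\tag{18}$$

### C.2 Logistic loss

Let $\beta=10^{-6}2^{-T}$ and $n_1=\lceil\sqrt n\rceil$. The dataset consists of

- $n_1$ copies of each $z^\xi=\alpha e_u+B^{1/2}\xi+\beta(2+\xi_1)e_b$;
- one copy of $z^F=(e_r-e_u-e_b)/2$;
- copies of $z^H=e_b$ in all remaining places.

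Let $F$ and $H$ be the accumulated coefficients of $z^F$ and $z^H$, and put $E=\beta H$. Then
$$b:=\langle e_b,w\rangle=H+\beta(2S+\zeta_1)-F/2,$$
where $\zeta_1$ is the first coordinate of $\zeta$. The margin of $z^F$ is $(F-\alpha S-b)/2$. The margin of $z^\xi$ is $\rho+\langle\xi,y\rangle$, where
$$\lambda=\beta b,\qquad\rho=\alpha^2S-\alpha F/2+2\beta b .$$

Let $t_0$ be the first time at which the examples other than $z^H$ have weight above $\beta/20$ in $d(w_t)$. Up to time $t_0$ we have $S+F\le E/10$. So $|b-H|\le H/100$, the valley margins are at least $E/2$, and the margin of $z^F$ lies in $[-H,0]$. If the run does not continue past $t_0$, we are done.

At time $t_0$,
$$ne^{-b}/4\le nG\le(20/\beta)\big(n_1|\mathcal N|e^{-E/2}+1\big).$$
For large $n$, this first gives $H\ge\frac14\ln n$, so that $3^{-q}E=\Omega((\ln n)^{0.4})$. It then gives $nG\le n_1$, and hence $n\mathcal L(w_{t_0})\le3n_1+H_{t_0}$.

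By monotonicity, every later valley margin is at least $-3-H_{t_0}/n_1\ge-3^{-q}E/100$. With (15), for all $t\ge t_0$,
$$\rho\ge\|y\|/2-3^{-q}E/100 .\tag{19}$$
Substituting the expressions for $\rho$ and $b$ gives
$$\|y\|+\alpha F\le4\alpha^2S+6E .\tag{20}$$
Since $\|B\zeta\|\le\|y\|+\beta|b|$, this implies (17).

We now prove $S_t\le1120(2^{t+1}-1)E_t$ by induction from $t_0$. If the bound holds at time $t$, then $S\le0.003H$, and (20) gives $F\le0.01H$. So $b\ge0.99H$, and $z^F$ is misclassified.

By (16), $\|y\|\ge0.99\cdot3^{-q}E$, and then (19) gives $\rho\ge0.48\|y\|$. We have $\frac12e^{-\max\{x,0\}}\le|\ell'(x)|\le e^{-x}$. So any $\xi$ with $\langle\xi,y\rangle>-\|y\|/3$ has at most $2e^{-0.14\|y\|}$ times the weight of the minimizer in (15). As $\|y\|\gg\ln|\mathcal N|$, time $t$ is steep. Now (18) completes the induction.

Thus $z^F$ has nonpositive margin at every iterate.

### C.3 Exponential loss

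Let $E=\lambda=4^T$ and $Z=\sum_{\xi\in\mathcal N}e^{-E\xi_1}$. Take $\lfloor(n-1)e^{-E\xi_1}/Z\rfloor$ copies of $z^\xi=\alpha e_u+B^{1/2}\xi$. Between $1$ and $|\mathcal N|+1$ places remain. Fill them with $z^F=(e_r-e_u)/2$, and let $F$ be its accumulated coefficient.

Put $u=\alpha S-F/2$. The copies of $z^\xi$ contribute between $1/4$ and $1$ times $e^{-\alpha u-\langle\xi,y\rangle}/Z$ to the risk. Since $\mathcal L(w_t)\le1$, (15) gives
$$\|y\|/2\le\alpha u+\ln(4Z)\le\alpha^2S+2E,$$
which implies (17). By (16), $\|y\|\ge\frac13(4/3)^T\gg\ln|\mathcal N|$, so every time is steep. Then (18) gives $S\le2240\cdot8^T\le\frac18\ln n$.

Finally, $F\le\alpha S$ by induction. Indeed, this inequality gives $\|w\|\le\frac14\ln n$, so the weight of $z^F$ in the next step is at most $(|\mathcal N|+1)/\sqrt n\le\alpha/2$. The margin of $z^F$ is therefore $(F-\alpha S)/2\le0$ at every iterate.

For both losses, one fixed example has nonpositive margin throughout the run. No convex combination of the iterates is a separator. ∎
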